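# Stiff Directions Set the Error Floor of Availability-Weighted Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Availability-Weighted Probabilistic Synchronous Parallel (AW-PSP) reweights client gradients using predicted inclusion probabilities. Behfar and Mortier showed that predictions accurate to within δ give loss O(1/t) + O(δ) on smooth, strongly convex problems. Their error floor is proportional to the condition number κ and requires uniformly bounded gradients.

We remove the gradient bound and determine how the floor of the same algorithm depends on the curvature spectrum. Let ε = δ/p_min ≤ 1/2 be the relative distortion, μ the strong convexity constant and ζ the heterogeneity at the optimum. Up to absolute constant factors, the worst-case floor is

$$\frac{\varepsilon^2\zeta^2}{\mu}\,e^{\Theta(\varepsilon K)},\qquad K=\min_k\Big(k+\log\frac{\lambda_{k+1}}{\mu}\Big),$$

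where λ₁ ≥ λ₂ ≥ ⋯ are the eigenvalues of a smoothness matrix. In particular, the floor stays bounded as κ → ∞ if the dimension, or merely the number of stiff directions, is fixed. The lower bound needs only two clients.

## 1 Introduction

A federated server can compensate for absent devices by dividing each received gradient by the probability of receiving it. That probability is rarely known, so AW-PSP [1] predicts it from availability and co-failure records. Prediction errors change the weights of the objective from round to round, and leave a residual loss that decreasing step sizes do not remove.

Existing estimates of this floor take two forms. Arguments based on distance to the optimum pay a full factor κ [1, 4]. Arguments based on descent of the loss give a quadratic floor without that factor, but need the distortion to be sufficiently small [2, 3]. Neither distinguishes a problem with one stiff direction from a problem with many.

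We show that this distinction governs the floor. Once the loss is well above its value at an earlier iterate, every admissible weighting pulls the model towards that iterate. To keep climbing, the model must approach more and more earlier iterates at once. In k dimensions it can do so through only O(k) loss levels.

We set out the model (§2), state the results (§3), assess them (§4) and discuss earlier work (§5). Proofs are in Appendix A. We make three contributions:

1. We prove a last-iterate bound in which the k largest curvatures are replaced by a factor that depends only on k and ε.
2. We bound the cost of the remaining curvatures by a power that decreases when clients form fewer failure groups.
3. We construct two-client instances showing that the logarithm of the resulting amplification has the right order for every spectrum.

## 2 The Problem

Let $F=\sum_{i=1}^Nq_iF_i$ on $\mathbb R^d$, with $q_i\ge0$ and $\sum_iq_i=1$. Each $F_i$ is $L$-smooth and $\mu$-strongly convex. Write $\kappa=L/\mu$, let $w^*$ minimise $F$, and put $F^*=F(w^*)$. The iteration analysed in [1] is

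$$g_t=\sum_i I_i(t)\frac{q_i}{p_i'(t)}\nabla F_i(w_t;\xi_i^t),\qquad w_{t+1}=w_t-\eta_tg_t,\qquad \eta_t=\frac1{\mu(t+\gamma)}.$$

Here $I_i(t)$ indicates inclusion, and $p_i(t)=\mathbb E[I_i(t)\mid\mathcal F_t]$ is its true probability given the history $\mathcal F_t$. The prediction $p_i'(t)$ is $\mathcal F_t$-measurable. Clients may be arbitrarily dependent. We assume:

- **(A1)** $|p_i'(t)-p_i(t)|\le\delta$.
- **(A2)** $p_i(t)\ge p_{\min}>\delta>0$.
- **(A3)** Given $\mathcal F_t$ and the indicators of round $t$, each local gradient is unbiased.
- **(A4)** Under the same conditioning, its variance is at most $\sigma^2$.

Behfar and Mortier also assume **(A5)**: $\|\nabla F_i(w)\|\le G$ for all $i$ and $w$. Their proof gives

$$\mathbb E[F(w_t)-F^*]\le O(1/t)+\kappa\,\frac{\varepsilon}{1-\varepsilon}\,\frac{G^2}{\mu},\qquad \varepsilon=\frac\delta{p_{\min}}.\tag{1}$$

No strongly convex function satisfies (A5) on all of $\mathbb R^d$. We drop it and use $\zeta^2=\sum_iq_i\|\nabla F_i(w^*)\|^2$, which is always finite. Define

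$$\Gamma=\frac{1+\varepsilon}{1-\varepsilon},\qquad R=\frac{\varepsilon\zeta}{\mu\sqrt{1-\varepsilon^2}},\qquad B=\mu R^2=\frac{\delta^2}{p_{\min}^2-\delta^2}\,\frac{\zeta^2}{\mu}.$$

A constant prediction error on quadratic losses already produces a floor of $B/2$. The question is how much larger the floor becomes when the errors vary over time.

## 3 A Spectral Bound for AW-PSP

### 3.1 Modelling Curvature

Let $H$ be a symmetric matrix with $\mu I\preceq H\preceq LI$ such that

$$F(w+h)\le F(w)+\langle\nabla F(w),h\rangle+\tfrac12h^\top Hh\qquad\text{for all }w,h.$$

The choice $H=LI$ is always valid. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H$, and set $\lambda_{d+1}=\mu$. The *stiffness index* is

$$K=\min_{0\le k\le d}\Big(k+\log\frac{\lambda_{k+1}}\mu\Big)\le\min\{d,\log\kappa\}.$$

The algorithm does not need to know $H$.

### 3.2 Modelling Correlated Distortion

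Partition the clients into $M$ fixed groups such that, in every round, the ratio $r_i(t)=p_i(t)/p_i'(t)$ is constant within each group. Devices that share an outage process and a predictor form such a group. The choice $M=N$ is always valid. Put

$$\alpha=\varepsilon\,\frac{M-1}{M-\varepsilon}<\varepsilon,\qquad \tilde\Gamma=(1+\varepsilon^2)\Gamma,\qquad 
\rho=\begin{cases}\tilde\Gamma/(2-\tilde\Gamma),&\varepsilon\le1/4,\\ \tilde\Gamma^{500},&\varepsilon>1/4.\end{cases}$$

Thus $\rho=\Gamma^{O(1)}$ uniformly in $\varepsilon$, and $\rho=1+4\varepsilon+O(\varepsilon^2)$ for small $\varepsilon$.

### 3.3 The Error Floor

Let $\nu=p_{\min}/(p_{\min}-\delta)^2$ and $V=\nu\big(\sigma^2+2(\zeta+LR)^2\big)$. Throughout, $\gamma\ge\gamma_0:=20\nu\kappa/(1-\varepsilon)$.

**Theorem 1 (Convergence with a Spectral Floor).** *Under (A1)–(A4), for all $t\ge0$,*

$$\mathbb E[F(w_t)-F^*]\le\frac{C_1}{t+\gamma}+C\,B\min_{0\le k\le d}\rho^k\Big(\frac{\lambda_{k+1}}\mu\Big)^{\alpha},$$

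*where $C$ is an absolute constant and*

$$C_1=L\max\Big\{\gamma\|w_0-w^*\|^2,\ \frac{4V}{(1-\varepsilon)\mu^2}\Big\}.$$

For a smaller $\gamma>0$, apply the theorem from the first round with $t+\gamma\ge\gamma_0$. Only $C_1$ changes.

**Theorem 2 (Amplification by Two Clients).** *Fix $\mu,L,H$, $\zeta>0$, and $p_{\min},\delta$ with $p_{\min}+\delta\le1$. Each of the following bounds holds for some instance with two clients, $\sigma=0$ and a deterministic schedule of predictions.*

*(a) $\limsup_t\mathbb E[F(w_t)-F^*]\ge B/2$.*

*(b) If $0<\theta\le1/2$, $1\le n\le d-1$ and $\lambda_{n+1}/\mu\ge\varepsilon^{-4}(150\Gamma/\theta)^{12n}$, then*

$$\limsup_t\mathbb E[F(w_t)-F^*]\ge\tfrac18\,\Gamma^{(1-\theta)n}B.$$

Let $\Phi$ be the supremum of $\limsup_t\mathbb E[F(w_t)-F^*]$ over instances with the parameters fixed in Theorem 2 and at most $M$ groups.

**Corollary 3 (Order of the Floor).** *There are absolute constants $c,C>0$ such that, for every $M\ge2$, every $H$ and every $\varepsilon\le1/2$,*

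$$cB\,e^{c\varepsilon K}\le\Phi\le CB\,e^{C\varepsilon K}.$$

*For every $M\ge 2$ and $\varepsilon\in(0,1)$, with $H=LI$,*

$$\tfrac18\,\Gamma^{d-1}B\le\sup_{L\ge\mu}\Phi\le C\rho^dB.$$

## 4 Evaluation

Our evaluation is analytical and addresses three questions.

**RQ1: What is gained over (1)?** Take $\varepsilon\le1/2$. The floor becomes quadratic in $\delta$, and $\zeta$ replaces $G$. With no structural assumption, the factor $\kappa$ becomes $\min\{\kappa^\alpha,\rho^d\}$. Two failure groups give $\alpha=\varepsilon/(2-\varepsilon)$, however many clients they contain. If all but a bounded number of eigenvalues are $O(\mu)$, the floor is $O(B)$ for every $\kappa$ and $d$.

**RQ2: How accurate must the predictions be for conditioning to be harmless?** Rescale the ratios $r_i(t)$ to lie in $[1-\varepsilon,1+\varepsilon]$. The squared gradient bias is then at most $2\varepsilon^2\zeta^2+2\varepsilon^2\kappa\|\nabla F\|^2$. With this estimate, biased-gradient theory [3] gives a floor of $O(B)$ when $\varepsilon$ is a small multiple of $\kappa^{-1/2}$. Corollary 3 identifies the true threshold. For $\varepsilon\le1/2$ and $M\ge2$, the worst-case floor is $O(B)$ if and only if $\varepsilon K=O(1)$.

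**RQ3: What is left open?** The constants in the exponent do not match. Each stiff direction multiplies our lower bound by up to $\Gamma=1+2\varepsilon+O(\varepsilon^2)$, and our upper bound by $1+4\varepsilon+O(\varepsilon^2)$. The exponents therefore differ by a factor of two for small $\varepsilon$, and by an unoptimised absolute factor in general. Likewise, for $\varepsilon\le1/2$ we show that $\alpha$ is optimal only up to an absolute factor.

## 5 Related Work

The closest result to [1] is due to Morishita [2], who allows local steps and obtains a floor of order $\varepsilon^2G^2/\mu$ for sufficiently small weight error, with $G$ measuring heterogeneity. That work also gives a matching static two-client example, and Theorem 2(a) is an example of the same kind. Cho, Wang and Joshi [4] bound selection bias by a term proportional to $\kappa$. Ajalloeian and Stich [3] treat general biased oracles. Methods that keep per-client state, including MIFA [5], FOCUS [6] and FedAU [7], can remove participation bias under their own assumptions. Our results concern the unmodified estimator of [1].

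The moving comparison point in Lemma 5 comes from Zamani and Glineur [8]. Attia et al. [9] and Garrigos et al. [10] developed last-iterate bounds for smooth SGD without a uniform variance assumption. We add a separate weight for each group and control these weights by a power mean.

The role of dimension in last-iterate bounds was raised, for unbiased SGD, by Koren and Segal [11]. Using a new direction at each stage of a lower bound is familiar from Harvey et al. [12]. Lemma 6 is in the spirit of the theory of self-contracted curves [13], although those curves approach their later points and our sequences approach their earlier ones. We also use the classical bound on obtuse vectors [14] and the standard trace–rank inequality (see [15]).

## 6 Conclusion

The error floor of AW-PSP is quadratic in the prediction error, multiplied by an amplification factor that needs both large curvatures and many directions in which they occur. The stiffness index captures these two requirements. It determines the logarithm of the worst-case amplification up to constants, already for two clients.

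## A Proofs of the Guarantees in Section 3

### A.1 A Noise-Free Companion Sequence

Translate so that $w^*=0$, and write $D=F-F^*$. By (A1)–(A2),

$$a\le r_i(t)\le b,\qquad a=\frac1{1+\varepsilon},\qquad b=\frac1{1-\varepsilon}=\Gamma a.$$

For a group $g$, let $r_g(t)$ be its common ratio and put

$$D_g(w)=\sum_{i\in g}q_i\big(F_i(w)-F_i(0)-\langle\nabla F_i(0),w\rangle\big).$$

These functions are convex and nonnegative, and they sum to $D$. Define

$$\bar r_t=\sum_iq_ir_i(t),\quad f_t=\sum_gr_g(t)D_g,\quad c_t=\sum_iq_ir_i(t)\nabla F_i(0),\quad \varphi_t=f_t+\langle c_t,\cdot\rangle.$$

The function $f_t$ is $\bar r_t\mu$-strongly convex, $\bar r_tL$-smooth and minimised at $0$. Moreover, $aD\le f_t\le bD$ and $\mathbb E[g_t\mid\mathcal F_t]=\nabla\varphi_t(w_t)$. The *companion sequence* is

$$y_0=0,\qquad y_{t+1}=y_t-\eta_t\nabla\varphi_t(y_t).$$

Since $\nu=b^2/p_{\min}\ge b$, we have $\eta_tbL\le1$.

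We use two standard facts. First, if $f$ is convex and $(1/\eta)$-smooth and $y^+=y-\eta\nabla f(y)$, then for every $z$,

$$\|y^+-z\|^2\le\|y-z\|^2+2\eta\big(f(z)-f(y^+)\big).\tag{2}$$

This follows from convexity and $f(y^+)\le f(y)-\frac\eta2\|\nabla f(y)\|^2$. Second, smoothness and $D\ge0$ give $\nabla D^\top H^{-1}\nabla D\le2D$, and hence

$$\sqrt{D(w+h)}\le\sqrt{D(w)}+\sqrt{h^\top Hh/2}.\tag{3}$$

**Lemma 4 (Tracking).** *On every sample path, $\|c_t\|\le\bar r_t\mu R$ and $\|y_t\|\le R$. Furthermore, $L\,\mathbb E\|w_t-y_t\|^2\le C_1/(t+\gamma)$.*

*Proof.* **Step 1: Pathwise bounds.** Since $(b-r_i)(r_i-a)\ge0$,

$$\sum_iq_i(r_i-\bar r_t)^2\le(b-\bar r_t)(\bar r_t-a)\le\bar r_t^2\frac{(b-a)^2}{4ab}=\bar r_t^2\frac{\varepsilon^2}{1-\varepsilon^2}.$$

As $\sum_iq_i\nabla F_i(0)=0$, Cauchy–Schwarz gives the bound on $c_t$. Therefore

$$\|y_{t+1}\|\le(1-\eta_t\bar r_t\mu)\|y_t\|+\eta_t\bar r_t\mu R,$$

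and $\|y_t\|\le R$ follows by induction.

**Step 2: The noise.** Let $e_t=w_t-y_t$, $d_t=\nabla\varphi_t(w_t)-\nabla\varphi_t(y_t)$ and $\Pi_t=\langle d_t,e_t\rangle$. Strong convexity gives $\Pi_t\ge a\mu\|e_t\|^2$. Cocoercivity gives

$$\|d_t\|^2\le bL\Pi_t,\qquad \sum_iq_i\|\nabla F_i(w_t)\|^2\le2L\Pi_t/a+2(\zeta+LR)^2.$$

By Jensen's inequality, $p_i/p_i'^2\le\nu$ and $a\ge1/2$, it follows that $\mathbb E[\|g_t\|^2\mid\mathcal F_t]\le4\nu L\Pi_t+V$. Hence

$$\mathbb E[\|e_{t+1}\|^2\mid\mathcal F_t]\le\|e_t\|^2-\eta_t(2-5\nu L\eta_t)\Pi_t+\eta_t^2V.$$

**Step 3: The recursion.** Put $\iota=(1-\varepsilon)/4$ and $s=t+\gamma$. Then $5\nu L\eta_t\le\iota$ and $a(2-\iota)\ge1+\iota$, so

$$\mathbb E\|e_{t+1}\|^2\le\Big(1-\frac{1+\iota}s\Big)\mathbb E\|e_t\|^2+\frac{\iota C_1}{Ls^2}.$$

If $\mathbb E\|e_t\|^2\le C_1/(Ls)$, the right side is at most $C_1(s-1)/(Ls^2)\le C_1/(L(s+1))$. The case $t=0$ holds by the definition of $C_1$. ∎

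Combining (2) with Lemma 4 gives, for every $z$,

$$\|y_{t+1}-z\|^2\le\|y_t-z\|^2+2a\eta_t\Big(\Gamma\big[D(z)+\mu R\|z-y_{t+1}\|\big]-D(y_{t+1})\Big).\tag{4}$$

### A.2 Every Iterate Is Near a Point of Small Loss

**Lemma 5 (Anchor).** *On every sample path, for each $T\ge0$ and $\tau\in[1/L,1/\mu]$, there is a point $z$ with*

$$\|y_T-z\|^2+2\tau D(z)\le37(\mu\tau)^{1-\alpha}R^2.$$

*Proof.* **Step 1: Weights chosen backwards.** Define vectors $A_t\in(0,\infty)^M$, starting from $A_{T,g}=\tau$. For $t<T$, let $u_t>0$ and $A_t$ be given by

$$u_t(1+u_t)=\eta_t\min_g\frac{r_g(t)}{A_{t+1,g}},\qquad A_{t,g}=(1+u_t)A_{t+1,g}+\eta_tr_g(t).$$

Put $\tau_t=\tau+\sum_{j=t}^{T-1}\eta_j\bar r_j$. Let $s$ be the largest index at most $T$ with $\tau_s\ge1/\mu$, or $s=0$ if there is none. Because $\eta_j\bar r_j\le1/L\le\tau$, we have $\tau_s\le2/\mu$ and $\tau_t\le2\tau_{t+1}$.

**Step 2: A contracting potential.** Let $y_t'=y_t-\eta_t\nabla f_t(y_t)$, and set

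$$z_s=0,\qquad z_{t+1}=\frac{z_t+u_ty_t'}{1+u_t},\qquad W_t^2=\|y_t-z_t\|^2+2\sum_gA_{t,g}D_g(z_t).$$

Convexity of each $D_g$, followed by (2) for $f_t$, gives

$$\begin{aligned}
&(1+u_t)^2\Big(\|y_t'-z_{t+1}\|^2+2\sum_gA_{t+1,g}D_g(z_{t+1})\Big)\\
&\quad\le\|y_t'-z_t\|^2+2\sum_g\big(A_{t,g}-\eta_tr_g(t)\big)D_g(z_t)+2\eta_tf_t(y_t')\le W_t^2.
\end{aligned}$$

Since $y_{t+1}=y_t'-\eta_tc_t$, the triangle inequality yields

$$W_{t+1}\le\frac{W_t}{1+u_t}+\mu R(\tau_t-\tau_{t+1}).\tag{5}$$

**Step 3: The rate of contraction.** Let $\pi=Mb/(b-a)>M$ and $b'=b(1-1/\pi)$. For a positive vector $X$, write $[X]=(M^{-1}\sum_gX_g^\pi)^{1/\pi}$. We claim that for all $r\in[a,b]^M$ and every index $j$,

$$\langle\nabla\log[X],r\rangle\le\frac{b'}a\,\frac{r_j}{X_j}.\tag{6}$$

By homogeneity we may assume $[X]=1$, so that $M^{-1}\sum_gX_g^{\pi-1}\le1$. Using $r_g\le br_j/a$ for $g\ne j$, the left side of (6) is

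$$\frac1M\sum_gr_gX_g^{\pi-1}\le\frac{r_j}a\Big(b-\frac{b-a}MX_j^{\pi-1}\Big)=\frac{br_j}a\Big(1-\frac{X_j^{\pi-1}}\pi\Big).$$

The weighted AM–GM inequality gives $1\le(1-1/\pi)X_j^{-1}+X_j^{\pi-1}/\pi$, which proves (6).

Integrate (6) along the segment from $(1+u_t)A_{t+1}$ to $A_t$, taking $j$ to be the minimiser in Step 1. That coordinate grows by exactly the factor $1+u_t$. Thus

$$[A_t]\le(1+u_t)^{1/\beta}[A_{t+1}],\qquad \beta:=\frac a{a+b'}=\frac{1-\alpha}2\le\frac12.$$

The mean of $A_t$, weighted by the masses of the groups, is at least $\tau_t$. Hence $\tau_t\le\max_gA_{t,g}\le M^{1/\pi}[A_t]\le e^{1/e}[A_t]$, and

$$\prod_{j=t}^{T-1}(1+u_j)^{-1}\le\big(e^{1/e}\tau/\tau_t\big)^\beta.$$

**Step 4: Summation.** Either $W_s=0$, or else $\tau_s\ge1/\mu$ and $W_s=\|y_s\|\le R$. Also,

$$\sum_{t=s}^{T-1}(\tau_t-\tau_{t+1})\tau_{t+1}^{-\beta}\le2^\beta\int_0^{2/\mu}x^{-\beta}dx\le4\mu^{\beta-1}.$$

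Unrolling (5) gives $W_T\le5(e^{1/e}\mu\tau)^\beta R$. Take $z=z_T$ and use $25e^{1/e}<37$. ∎

### A.3 Sequences That Approach Their Own Past

**Lemma 6 (Linear Length).** *Let $x_0,\dots,x_m\in\mathbb R^k$ have consecutive points distinct, and suppose that*

$$\|x_{l+1}-x_j\|\le\|x_l-x_j\|\qquad\text{for all }j<l<m.$$

*Then $m\le481k$.*

*Proof.* **Step 1: Basic inequalities.** For $j<m$, put $\ell_j=\|x_{j+1}-x_j\|$ and $u_j=x_j-x_m$. Every later point lies within $\ell_j$ of $x_j$. Hence $\|u_j\|\le\ell_j$ and $\ell_{j+1}\le2\ell_j$.

For $j<l<m$, let $n_{jl}=\|x_l-x_j\|^2-\|x_{l+1}-x_j\|^2\ge0$. Telescoping gives

$$0\le\sum_{i=l}^{m-1}n_{ji}=\|u_l\|^2-2\langle u_j,u_l\rangle.\tag{7}$$

**Step 2: A bound across all scales.** We claim that for every $j$,

$$\Big(\sum_{l>j}n_{jl}^2/\ell_l^2\Big)^{1/2}\le10.3\,\ell_j.\tag{8}$$

Split the indices $j<l<m$ into consecutive blocks. The first starts at $l_1=j+1$. Block $s+1$ starts at the first index $l_{s+1}>l_s$ with $\ell_{l_{s+1}}<\ell_{l_s}/2$. Put

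$$L_s=\ell_{l_s},\qquad v_s=u_{l_s}/L_s,\qquad b_s=\max\{0,-\langle u_j,v_s\rangle\}.$$

Within block $s$ we have $\ell_l\ge L_s/2$. By (7), the block contributes at most $4(L_s+2b_s)^2$ to the sum in (8). Also $\sum_sL_s^2\le16\ell_j^2/3$.

Next, $\|v_s\|\le1$. For $s<s'$, (7) gives

$$\langle v_s,v_{s'}\rangle\le L_{s'}/(2L_s)\le2^{-(s'-s)-1}.$$

Since the $b_s$ are nonnegative, $\|\sum_sb_sv_s\|^2\le2\sum_sb_s^2$. Therefore

$$\sum_sb_s^2=-\Big\langle u_j,\sum_sb_sv_s\Big\rangle\le\ell_j\Big(2\sum_sb_s^2\Big)^{1/2},$$

so $\sum_sb_s^2\le2\ell_j^2$. The left side of (8) is thus at most $2(4/\sqrt3+2\sqrt2)\ell_j<10.3\,\ell_j$.

**Step 3: Rank.** Let $Q$ be the Gram matrix of the $m$ unit vectors $(x_{j+1}-x_j)/\ell_j$. For $l\ge j+2$,

$$Q_{jl}=\frac{n_{j+1,l}-n_{jl}}{2\ell_j\ell_l}.$$

By (8) and $\ell_{j+1}\le2\ell_j$, we get $\sum_{l\ge j+2}Q_{jl}^2\le15.45^2<239$. Adding the diagonal and adjacent entries gives $\|Q\|_F^2\le481m$. Cauchy–Schwarz on the nonzero eigenvalues now gives

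$$m^2=(\operatorname{tr}Q)^2\le\operatorname{rank}(Q)\,\|Q\|_F^2\le481km.\qquad∎$$

### A.4 Proof of Theorem 1

By (3), $D(w_t)\le2D(y_t)+L\|w_t-y_t\|^2$. In view of Lemma 4, it suffices to prove, on every sample path and for all $T$ and $k$, that

$$D(y_T)\le CB\rho^k(\lambda_{k+1}/\mu)^\alpha.\tag{9}$$

**Step 1: The case $k=0$.** Apply Lemma 5 with $\tau=1/\lambda_1$. By (3),

$$D(y_T)\le2D(z)+\lambda_1\|y_T-z\|^2\le37B(\lambda_1/\mu)^\alpha.\tag{10}$$

From now on let $k\ge1$, and put

$$\tau=\varepsilon^4/\lambda_{k+1},\qquad B_1=B(\mu\tau)^{-\alpha},\qquad \Lambda=900\,\Gamma B_1.$$

Since $\varepsilon^{-4\alpha}\le e^{4/e}<5$, we have $B\le B_1\le5B(\lambda_{k+1}/\mu)^\alpha$. If $\tau<1/L$, then (10) gives $D(y_T)\le37B_1$, and (9) follows. We may therefore assume $\tau\ge1/L$. We may also assume $B>0$, since otherwise $y_t\equiv0$.

**Step 2: The final climb stays in a small ball.** Let $s_0$ be the last time at most $T$ with $D(y_{s_0})\le\Lambda$. Lemma 5 provides $z$ with

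$$\|y_{s_0}-z\|^2\le37\tau B_1\le37R^2,\qquad D(z)\le19B_1.$$

Every $y_t$ lies within $9R$ of $z$, so the square bracket in (4) is at most $28B_1$. For $s_0\le t<T$ we have $D(y_{t+1})>\Lambda$, so (4) shows that the distance to $z$ does not increase. Consequently,

$$\|y_s-y_t\|\le13\sqrt{\tau B_1}\qquad(s_0\le s,t\le T).\tag{11}$$

**Step 3: Projection onto the stiff directions.** Let $P$ be the orthogonal projector onto the span of the first $k$ eigenvectors of $H$. Take $s_0\le s\le T$, $s_0\le t<T$ and any $\Lambda'\ge\max\{\Lambda,D(y_s)\}$. Consider

$$z'=Py_s+(I-P)y_t.$$

The difference $z'-y_s$ lies in the kernel of $P$. By (3) and (11),

$$\sqrt{D(z')}\le\sqrt{\Lambda'}+10\varepsilon^2\sqrt{B_1},\qquad \mu R\|z'-y_{t+1}\|\le26\mu R\sqrt{\tau B_1}\le26\varepsilon^2B_1.$$

As $\Lambda'\ge900B_1$, these bounds give $D(z')+\mu R\|z'-y_{t+1}\|\le(1+\varepsilon^2)\Lambda'$. Furthermore,

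$$\|y_t-z'\|=\|P(y_t-y_s)\|,\qquad \|y_{t+1}-z'\|\ge\|P(y_{t+1}-y_s)\|.$$

Substituting $z'$ into (4) yields

$$\|P(y_{t+1}-y_s)\|^2\le\|P(y_t-y_s)\|^2+2a\eta_t\big(\tilde\Gamma\Lambda'-D(y_{t+1})\big).\tag{12}$$

**Step 4: Counting levels when $\varepsilon\le1/4$.** Put $\Lambda_j=\rho^j\Lambda$, and suppose that $D(y_T)>\Lambda_{k+1}$. For $0\le j\le k+1$, let $s_j<T$ be the last time with $D(y_{s_j})\le\Lambda_j$. Write $x_j=Py_{s_j}$ and $x=Py_T$.

For $i<j$, sum (12) over $s_j\le t<T$, once with $s=s_i$ and once with $s=s_j$. Since $D(y_{t+1})>\Lambda_j$ throughout,

$$\begin{aligned}
2\langle x_i-x,x_j-x\rangle&=\big(\|x-x_i\|^2-\|x_j-x_i\|^2\big)+\|x-x_j\|^2\\
&<2a\sum_{t=s_j}^{T-1}\eta_t\big(\tilde\Gamma\Lambda_i-(2-\tilde\Gamma)\Lambda_j\big)\le0.
\end{aligned}$$

This gives $k+2$ vectors in a $k$-dimensional space with pairwise negative inner products. At most $k+1$ such vectors exist [14]. Hence $D(y_T)\le\rho^{k+1}\Lambda$. Here $\rho<8$ and $\Gamma\le5/3$, so (9) follows.

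**Step 5: Counting levels when $\varepsilon>1/4$.** Put $\Lambda_j=\tilde\Gamma^j\Lambda$ and $m=481k+1$. Suppose that $D(y_T)>\Lambda_m$, and define $s_j$ and $x_j$ as before for $0\le j\le m$.

By (12), $\|Py_t-x_j\|$ is strictly decreasing on $s_{j+1}\le t\le T$. In particular $x_{j+1}\ne x_j$, because a distance cannot decrease from zero. The points $x_0,\dots,x_m$ therefore satisfy the hypotheses of Lemma 6, which contradicts $m>481k$. Hence

$$D(y_T)\le900\,\Gamma B_1\tilde\Gamma^{481k+1}\le900B_1\rho^k.$$

This proves (9). ∎

### A.5 Proof of Theorem 2

Multiplying all ratios by $1-\varepsilon^2$ only rescales time. It turns $a$ and $b$ into $r_-=1-\varepsilon$ and $r_+=1+\varepsilon$. We first construct a gradient flow in $\mathbb R^{n+1}$ with these weights, and then pass to AW-PSP. In the flow, the two clients hand the loss back and forth, and each handover multiplies it by

$$\chi=(1-\theta)\Gamma+\theta\in[\Gamma^{1-\theta},\Gamma].$$

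Note that $r_+-r_-\chi=2\theta\varepsilon$ and $\varepsilon\le r_-(\chi-1)\le2\varepsilon$. Set

$$\omega=\frac\theta{20},\qquad h_k=\frac{\omega^{2k}}{\chi^k},\qquad \ell=\sqrt{\theta\varepsilon}\,\omega^n,\qquad X=\frac{200}\ell,\qquad S=\sum_{j=0}^n\chi^j.$$

We work with $\mu=X^{-2}$. Rescaling the argument and the values of the losses afterwards gives any prescribed $\mu$ and $\zeta$. It changes neither the condition number nor the ratio of the loss to $B$.

**Step 1: A polygon.** For $0\le k<n$ and $0\le j\le k+1$, let $T_{kk}=r_+\chi^k$, and let $T_{kj}=r_-\chi^j$ if $j\ne k$. Prescribe the inner products of vectors $x_0,\Delta_0,\dots,\Delta_{n-1}$ by

$$\|x_0\|^2=X^2,\qquad\langle\Delta_k,x_0\rangle=h_kT_{k0},\qquad\langle\Delta_k,\Delta_j\rangle=h_k(T_{kj}-T_{k,j+1})\quad(j\le k).$$

These values satisfy

$$\|\Delta_k\|^2=2\theta\varepsilon\omega^{2k},\qquad -4\varepsilon\omega^{2k}\le\langle\Delta_k,\Delta_j\rangle\le0\ \ (j<k),\qquad 0\le\langle\Delta_k,x_0\rangle\le2\omega^{2k}.$$

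Normalise the prescribed matrix to have unit diagonal. The off-diagonal entries between the $\Delta$'s then have absolute value at most $(2/\theta)\omega^{|k-j|}$, and these bounds sum to less than $1/4$ in each row. The off-diagonal entries in the row of $x_0$ sum to at most $3/200$. The normalised matrix is therefore at least $I/2$. So the vectors exist and form a basis of $\mathbb R^{n+1}$.

Put $x_{k+1}=x_k-\Delta_k$ and write $w=\sum_{j=0}^nz_j(w)x_j$. Equivalently, $w=mx_0-\sum_ks_k\Delta_k$, where $m=\sum_jz_j$ and $s_k=\sum_{j>k}z_j$. The matrix bound gives $|m|,|s_k|\le\|w\|/\ell$. Hence

$$|z_j(w)|\le2\|w\|/\ell.\tag{13}$$

Let $v_k=\Delta_k/h_k$. Telescoping shows that $\langle v_k,x_j\rangle=T_{kj}$ for $j\le k+1$. For $j\ge k+2$,

$$0\le\langle v_k,x_j\rangle=r_-\chi^{k+1}-\sum_{l=k+1}^{j-1}\frac{\langle\Delta_k,\Delta_l\rangle}{h_k}\le r_-\chi^{k+1}+\frac{4\varepsilon\chi^k\omega^2}{1-\omega^2}\le r_-\chi^j.\tag{14}$$

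**Step 2: The clients.** Let $\upsilon=1/(SX^4)$, and let $\psi(u)=\max_{|s|\le1}(su-\upsilon s^2/2)$ be the Huber function. It is nonnegative, convex and $(1/\upsilon)$-smooth, and $|u|-\upsilon/2\le\psi(u)\le|u|$. For $i\in\{0,1\}$ define

$$U_i(w)=\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\chi^j\psi(z_j(w)),\qquad F_i(w)=\frac\mu2\|w\|^2+\frac{U_i(w)+(-1)^i\langle c,w\rangle}{q_i},$$

where

$$q_0=\frac{r_+}2,\qquad q_1=\frac{r_-}2,\qquad c=\frac{r_-(1+r_+)}{2\varepsilon}\,\mu x_0.$$

Then $F=\frac\mu2\|w\|^2+U_0+U_1$ has minimum $0$ at the origin, and $\zeta^2=4\|c\|^2/(r_+r_-)$. Hence $B=(1+r_+)^2/r_+^2\le4$.

By (13), $q_i\ge1/(2\Gamma)$ and $S\le(2\Gamma)^n$, each $F_i$ has condition number at most

$$1+8\Gamma S^2X^6/\ell^2\le\varepsilon^{-4}(150\Gamma/\theta)^{12n}\le\lambda_{n+1}/\mu.$$

Place the construction in the span of the first $n+1$ eigenvectors of $H$, and use only the term $\frac\mu2\|w\|^2$ on the orthogonal complement. All smoothness requirements then hold.

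**Step 3: Reaching the first vertex.** Give client 0 weight $r_-$ and client 1 weight $r_+$. Up to an additive constant, the weighted objective is

$$\frac{r_+r_-\mu}2\|w-x_0\|^2+\Big[r_-U_0(w)+r_+U_1(w)-r_-\langle\mu x_0,w\rangle\Big].$$

We have $0\le\langle\mu x_0,x_j\rangle\le1$ for all $j$. So the bracket is at least $-r_-\upsilon S/2$ everywhere, and it is at most $0$ at $x_0$. The minimiser $w^\circ$ therefore satisfies

$$\|w^\circ-x_0\|^2\le\upsilon S/\mu=X^{-2}.$$

**Step 4: The handovers.** Start the flow at $w^\circ$ and run stages $k=0,\dots,n-1$. Stage $k$ lasts for time $h_k$. It gives weight $r_+$ to client $k\bmod2$ and weight $r_-$ to the other client. The total time is at most $2$.

Let $\Psi_k$ be the corresponding weighted sum of $U_0$ and $U_1$. The values $T_{kj}$ and (14) give

$$\Psi_k(w)\ge\langle v_k,w\rangle-\upsilon S\quad\text{for all }w,\qquad \Psi_k(p)\le\langle v_k,p\rangle\quad\text{for }p\in[x_k,x_{k+1}].\tag{15}$$

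In stage $k$ the flow is

$$\dot w=-\nabla\Psi_k(w)-\bar r\mu w-(-1)^k2\varepsilon c,$$

where $0<\bar r\le2$ and $\|2\varepsilon c\|\le2/X$. Let $p$ traverse the polygon, with $\dot p=-v_k$ in stage $k$. Then $\|p\|\le2X$. Convexity and (15) yield

$$\frac d{dt}\frac12\|w-p\|^2\le\upsilon S+\frac6X\|w-p\|.$$

The largest deviation $\xi=\max_t\|w-p\|$ thus satisfies $\xi^2\le X^{-2}+4X^{-4}+24\xi/X$, so $\xi\le25/X$. By (13), the endpoint $w^\dagger$ of the flow has $z_n(w^\dagger)\ge3/4$. Therefore

$$F(w^\dagger)-F^*\ge\chi^n\Big(\frac34-\frac\upsilon2\Big)\ge\frac{\chi^n}2\ge\frac18\Gamma^{(1-\theta)n}B.$$

**Step 5: From the flow to AW-PSP.** Include each client independently with probability $p_{\min}$. The predictions $p_{\min}-\delta$ and $p_{\min}+\delta$ realise the ratios $b$ and $a$. The companion sequence is then Euler's scheme for the flow above, with steps $\eta_t/(1-\varepsilon^2)$.

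Build the schedule in cycles $s=1,2,\dots$. In cycle $s$, first use the weights of Step 3 until $\|y_t-w^\circ\|\le1/s$. This takes finitely many rounds because $\sum_t\eta_t=\infty$. Then run each stage $k$ until its Euler steps first sum to at least $h_k$. The schedule is deterministic.

The finitely many vector fields are Lipschitz and $\eta_t\to0$, so the endpoints of the cycles converge to $w^\dagger$. Lemma 4 and (3) transfer the limiting loss to $w_t$. This proves (b).

For (a), work in $\mathbb R^d$ with the same $q_i$, take $U_0=U_1=0$, and choose $c$ to give the prescribed $\zeta$. Use the weights of Step 3 forever. The companion converges to $2\varepsilon c/(r_+r_-\mu)$, which has norm $R$ and loss $B/2$. Lemma 4 again transfers this loss to $w_t$. ∎

### A.6 Proof of Corollary 3

Let $\varepsilon\le1/2$. Then $\alpha\le\varepsilon$ and $\log\rho=O(\varepsilon)$, so the upper bound follows from Theorem 1.

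For the lower bound, take $\theta=1/2$ and

$$n=\Big\lfloor\frac{K-4\log(1/\varepsilon)}{83}\Big\rfloor.$$

If $n\le0$, then $\varepsilon K=O(1)$ and Theorem 2(a) suffices. Otherwise $1\le n\le d-1$, because $K\le d$. Moreover,

$$\log(\lambda_{n+1}/\mu)\ge K-n\ge4\log(1/\varepsilon)+82n.$$

Since $\Gamma\le3$ and $12\log900<82$, Theorem 2(b) applies. It gives

$$\Phi\ge\tfrac18\Gamma^{n/2}B\ge\tfrac18e^{\varepsilon n}B\ge cB\,e^{\varepsilon K/83}.$$

For the second statement, the upper bound is Theorem 1 with $k=d$. The lower bound is Theorem 2(a) when $d=1$. For $d\ge2$, apply Theorem 2(b) with $n=d-1$ and $L$ sufficiently large, and let $\theta\to0$. ∎
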